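# Directed Multicut Below the Cube Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized $O(n^{0.324})$-approximation algorithm for MINIMUM DIRECTED MULTICUT on $n$-vertex networks, and the same bound on the flow-cut gap. The previous guarantee, due to Bodwin and Samborska [4], was $n^{1/3+o(1)}$. When every capacity is at least 1, a simpler version of the algorithm finds a multicut of capacity $F^{3/2+o(1)}$, where $F$ is the value of the maximum multiflow. This bound does not depend on $n$, and improves the $O(F^2)$ bound of Gupta [8].

## 1 Introduction

Let $G_0$ be a directed network on $n$ vertices, with arc capacities $u_e\ge0$ and terminal pairs $(s_1,t_1),\dots,(s_k,t_k)$. A *multicut* is a set of arcs that meets every $s_i$-$t_i$ path, for every $i$. MINIMUM DIRECTED MULTICUT asks for a multicut of least capacity. The value $F$ of the maximum multiflow between the pairs is a lower bound on this capacity, and the ratio of the two is the *flow-cut gap*.

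Cheriyan, Karloff and Rabani [6] bounded the gap by $O(\sqrt{n\log n})$. Gupta [8] reduced this to $O(\sqrt n)$, and found a multicut of capacity $O(F^2)$ whenever all $u_e\ge1$. Agarwal, Alon and Charikar [1] then obtained $\tilde O(n^{11/23})$, and Bodwin and Samborska [4] recently reached $n^{1/3+o(1)}$. For $u_e\ge1$, their work also gives a multicut of capacity $F^{3/2}n^{o(1)}$, which beats $O(F^2)$ only when $F$ is large enough in terms of $n$. In the other direction, Chuzhoy and Khanna [7] showed that the gap can be $\tilde\Omega(n^{1/7})$.

We improve both upper bounds. Our algorithms are randomized and run in expected polynomial time, and the guarantees hold for every output.

**THEOREM 1.1.** *If $u_e\ge1$ for all arcs $e$ and $F>0$, we can find a multicut of capacity $O(F^{3/2})\cdot2^{O(\sqrt{\log F})}$.*

**THEOREM 1.2.** *For arbitrary capacities, we can find a multicut of capacity $O(n^{0.324})\cdot F$.*

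The framework comes from [4]. From that paper we take the phases of random level cuts drawn from capped fractional cuts, the function val, the use of witness paths, and the reduction from arcs to vertices. Counting the paths that leave one base path also appears in [3], and in Wolff's hairbrush argument [10].

There are two new ingredients. First, a phase can stall only if some surviving path travels far inside a small set of vertices (Lemma 2.2). Second, a random deletion that ignores the terminals destroys such paths (Lemma 3.3). Like Valiant's depth reduction [9], it repeatedly halves a topological order.

Sections 2 and 3 give the algorithms and proofs for the two theorems, in that order.

## 2 Bounding the Cut by the Flow

By linear programming duality, $F$ is the value of the following program, which can be solved in polynomial time. We assume $F>0$.

$$\text{(LP)}\qquad \min\sum_e u_ex_e\quad\text{s.t.}\quad x(P)\ge1\ \text{ for all $i$ and all $s_i$-$t_i$ paths $P$},\qquad x\ge0.$$

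Both theorems will be reduced to a problem about vertices. We are given a digraph $H$ on a vertex set $V$, rational lengths $x_v>0$ and costs $c_v\ge1$, and an integer $\Phi\ge\sum_vc_vx_v$. The length of a path counts all its vertices, including both ends, and $\operatorname{dist}$ is the resulting distance in $H$. A *separator* is a set of vertices that meets every $u$-$v$ path with $\operatorname{dist}(u,v)\ge1$.

The algorithm has an integer parameter $g$ with $\Phi^{1/3}\le g\le\Phi$. With $\log$ to base 2, put
$$Q=2^{\lceil\sqrt{\log\Phi}\rceil},\qquad \beta=1/Q,\qquad \ell=4+\ln(4g^2\Phi^2).$$
We assume that $\Phi$ exceeds a large absolute constant. Thus $Q$ dominates every fixed power of $\log\Phi$ that occurs below, and $g$ dominates every fixed power of $Q$.

**Algorithm I:** Delete all vertices with $x_v>1/g$, at cost at most $g\Phi$. Let $j=(a,b)$ range over the ordered pairs with $\operatorname{dist}(a,b)\ge1/3$, and put $\mu_j=x_ax_b$. Then run phases $t=0,1,\dots$ as follows, with $\Lambda=3\cdot2^t$.

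1. For each $j$, find lengths $0\le y_j\le\Lambda x$ of least cost $c\cdot y_j$ under which every $a$-$b$ path of the current graph has length at least 1. (The choice $3x$ is feasible.) Put $M_t=\sum_j\mu_j\,(c\cdot y_j)$, and stop if $M_t<1/16$.

2. Let $f_j(v)$ be the smaller of 1 and the current $y_j$-distance from $a$ to $v$. Thus $f_j(v)\le f_j(u)+y_j(v)$ for every arc $uv$. Put
$$p_j=\frac{g\Phi\mu_j}{M_t},\qquad \lambda_v=\sum_jp_jy_j(v),\qquad \operatorname{val}(u,v)=\sum_jp_j\,(f_j(v)-f_j(u))^+ .$$

3. The *level cut* of $j$ at $r\in[0,1)$ is $\{v: f_j(v)-y_j(v)\le r<f_j(v)\}$. The numbers $f_j(v)$ and $f_j(v)-y_j(v)$ divide $[0,1)$ into intervals $I$ on which this set is constant. For each $j$ and $I$ independently, delete the set with probability $\min(1,p_j|I|)$. Also delete every $v$ with $\lambda_v\ge1$.

Let $G'$ be the graph left by step 3, and write $u\preceq v$ if $u$ reaches $v$ in $G'$. We undo and repeat step 3 until its cost is at most $8g\Phi$ and
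$$\operatorname{val}(u,v)\le\ell\quad\text{whenever }u\preceq v.\tag{1}$$

**LEMMA 2.1.** *Each attempt at step 3 is accepted with probability at least $1/2$. When the algorithm stops, the deleted vertices form a separator.*

*Proof.* Since $\sum_vc_v\lambda_v=g\Phi$, an attempt has expected cost at most $2g\Phi$. It is therefore too expensive with probability at most $1/4$.

A level cut with $f_j(u)\le r<f_j(v)$ meets every $u$-$v$ path, so $\Pr[u\preceq v]\le e^{-\operatorname{val}(u,v)}$. Let $Y$ be the sum of $\lambda_u\lambda_v$ over the pairs with $u\preceq v$ and $\operatorname{val}(u,v)>\ell-4$. Then $\mathbb EY\le(g\Phi)^2e^{4-\ell}=1/4$.

The function val obeys the triangle inequality, and $\operatorname{val}(u,v)\le\lambda_v$ for an arc $uv$. Suppose that (1) fails for the ends of a path in $G'$. Take the shortest prefix and the shortest suffix of $\lambda$-weight at least 1. Each has weight below 2, so they are disjoint, and every pair with one vertex from each is counted in $Y$. Hence $Y\ge1$, which has probability at most $1/4$.

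Now suppose that a $u$-$v$ path with $\operatorname{dist}(u,v)\ge1$ is present at the start of phase $t$. It has a prefix and a suffix whose $x$-lengths lie in $[1/4,1/3]$. For $a$ in the prefix and $b$ in the suffix, $\operatorname{dist}(a,b)\ge1/3$ and $c\cdot y_{(a,b)}\ge1$. So $M_t\ge1/16$. ∎

Call phase $t$ *successful* if $M_{t+1}\le M_t/Q$. We have $M_0\le3\Phi^3$ and $Q^{\log Q}\ge\Phi$. So if all phases with $t<4\log Q$ are successful, the algorithm stops after at most $4\log Q$ of them, at total cost $O(g\Phi\log Q)$.

For a vertex $v$ of $G'$, define the *cone*
$$Z_j(v)=\{z:\ v\preceq z,\ f_j(z)\ge f_j(v)+\beta\}.$$
The next lemma finds a small cone in any unsuccessful phase. It allows further deletions at the end of the phase, which Section 3 will use.

**LEMMA 2.2.** *Let $t<4\log Q$. Suppose that phase $t+1$ starts from an induced subgraph $G''$ of $G'$, and that $M_{t+1}>M_t/Q$. For any positive weights $\nu$ on $V$, there are $j$ and $v$ such that $G''$ has a path from $v$ to some $v'$ with $f_j(v')\ge f_j(v)+2\beta$, and*
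$$\nu(Z_j(v))\le Q^{62}\,\Phi\,\nu(V)/g^4 .$$

*Proof.* Note that $\Lambda\le3Q^4$. Put $L=\lfloor g/(\Lambda^2Q^6)\rfloor$, so that $L\ge g/(18Q^{14})\ge Q$.

*Packing paths.* Fix $j=(a,b)$. On an $a$-$b$ path, the *gain* of a vertex is the amount by which it raises the running maximum of $f_j$, starting from 0. The gains sum to 1, and the gain of $v$ is at most $\Lambda x_v$.

We collect $a$-$b$ paths of $G''$, with repetition, and mark some vertices on each. Call $v$ *full* once its marked gains total at least $c_vx_v$. While there is a path whose full vertices have $x$-length below $1/(2\Lambda)$, collect it and mark its other vertices. Each collected path has marked gain above $1/2$. The marked gains at $v$ total at most $2\Lambda c_vx_v$, so the process ends, say with $k_j$ paths.

Giving length $2\Lambda x_v$ to the full vertices and 0 to the others is now feasible for phase $t+1$, and costs at most $2\Lambda k_j$. Therefore
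$$\sum_jp_jk_j\ge\frac{g\Phi M_{t+1}}{2\Lambda M_t}\ge\frac{g\Phi}{2\Lambda Q}.$$

*From paths to chains.* Give each vertex $v$ a segment of length $2\Lambda c_vx_v$. For each $j$, assign disjoint pieces of this segment to the paths of $j$ that mark $v$, with lengths equal to the gains. Place *points* on all the segments by a Poisson process of rate $20L$. A path receives the points in its pieces, and a point inherits $\preceq$ and all the $f_j$ from its vertex. A *chain of index $j$* is a sequence of $L$ points along a path of $j$, with $f_j$ increasing by at least $1/(20L)$ at each step.

Fix a path of $j$. Divide $(0,1]$ into $20L$ equal windows, and assign each marked vertex of positive gain to the window containing its $f_j$-value. Every gain is at most $\Lambda/g\le1/(20L)$. So the expected number $s$ of points that the path receives in a window is at most 2, and the window is occupied with probability $1-e^{-s}\ge0.4s$.

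The expected number of occupied windows is thus at least $4L$. With probability at least $1/10$ there are at least $2L$, and then every other one supplies a point of a chain.

Give each chain of index $j$ the weight $p_j$, taking at most one chain from each path. With probability at least $1/20$, the total weight is at least $g\Phi/(40\Lambda Q)$. With probability at least $39/40$, there are at most $N=1600\Lambda L\Phi$ points. Fix an outcome with both properties.

Let $T$ be a common denominator of the $p_j$. Replace each index $j$, together with its chains, by $Tp_j$ copies. With $A=T\ell$, inequality (1) becomes
$$\sum_j(f_j(v)-f_j(u))^+\le A\quad\text{whenever }u\preceq v.\tag{2}$$
Let $K$ be the number of chains, and put $d=\lceil KL/N\rceil$. Then
$$d\ge\frac{Tg}{64000\Lambda^2Q}\ge Q^4LA.\tag{3}$$
Split the points into copies so that each lies on at most $d$ chains. This leaves at most $2N$ points, and $KL\ge Nd/2$. Chains of the same index are disjoint.

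*A counting claim.* Fix a chain and a number $h>0$. Consider a set of *items*, each having a point $v$ on the chain and an index $i$, with at most $q$ items per index. An item *sees* $z$ if $v\preceq z$ and $f_i(z)\ge f_i(v)+h$.

> **Claim.** After at most $2qLA/h$ items are discarded, the items that see any one $z$ have at most $2A/h$ distinct indices.

Discard the items of index $i$ if $f_i$ rises by more than $h/2$ from some point of the chain to a later one. Summing (2) over consecutive points shows that there are at most $2LA/h$ such indices. Now let $v^*$ be the last point of the chain with $v^*\preceq z$. Any remaining item that sees $z$ has $f_i(z)-f_i(v^*)\ge h/2$. Applying (2) to $v^*$ and $z$ proves the claim.

*Crossings.* A *crossing* is a triple $(\sigma,v,\pi)$ in which the point $v$ lies on the chains $\sigma$ and $\pi$. By Cauchy–Schwarz, there are at least $(KL)^2/(2N)\ge KLd/4$ crossings. A crossing is *simple* if its chains share no other point $v'$.

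To count the others, assume at the loss of a factor 2 that $v$ and $v'$ are at least as many steps apart on $\pi$ as on $\sigma$. If they are $s$ steps apart on $\sigma$, then (2) leaves at most $20LA/s$ choices of $\pi$ for each of their two orders. So at most $KL\cdot160LA(1+\ln L)$ crossings are not simple. By (3), at least $KLd/8$ are simple.

For $v$ on $\pi$, let $\theta(\pi,v,j)$ count the points $z$ of $\pi$, from $v$ onwards, with $f_j(z)\ge f_j(v)-\beta$. This number lies between 1 and $L$. For all $\pi$, $j$ and $D$,
$$\text{at most $2DQ$ points $v$ of $\pi$ have }\theta(\pi,v,j)<2D.\tag{4}$$
Indeed, divide $[0,1]$ into $Q$ intervals of length $\beta$. Among the points of $\pi$ whose $f_j$-values lie in one interval, only the last $2D$ can qualify.

From now on, $j$ denotes the index of $\sigma$ and $i$ the index of $\pi$. Call a simple crossing *good* if
$$D\le\theta(\pi,v,j)<2D\qquad\text{and}\qquad\theta(\sigma,v,i)<2D .$$
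By symmetry and the pigeonhole principle, we can fix a power of two $D\le L$ for which at least $KLd/(16(1+\log L))\ge KLd/\sqrt Q$ crossings are good.

Call a good crossing $(\sigma,v,\pi)$ *early* if at least $Ld/Q$ good crossings $(\sigma,v',\pi')$ have $f_j(v')\ge f_j(v)+2\beta$. An early crossing supplies the path in $G''$ that the lemma requires.

For a fixed $\sigma$, let $v_0$ be its first point with a good crossing that is not early. At most $41L/Q$ points of $\sigma$ have $f_j$-values in $[f_j(v_0),f_j(v_0)+2\beta)$, and fewer than $Ld/Q$ good crossings occur beyond them. So at most $42Ld/Q$ good crossings with first entry $\sigma$ are not early. In total, at least $2KLd/Q$ crossings are early.

*Every early cone is large.* We show that for an early crossing $(\sigma,v,\pi)$,
$$\text{the vertices of $Z_j(v)$ carry at least $LD^2/Q$ points.}\tag{5}$$
If $D=1$, the points $v'$ in the definition suffice, since each is in at most $d$ crossings with first entry $\sigma$.

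If $D\ge2$, apply the claim to $\sigma$ with $h=D/(40L)$. The items are the crossings $(\sigma,v',\pi')$ from the definition, each with the index of $\pi'$. By (4) we may take $q=2DQ$. At most $160QL^2A$ items are discarded, so by (3) at least $Ld/(2Q)$ remain.

For each remaining item, $\pi'$ has at least $D$ points $z$, from $v'$ onwards, with $f_j(z)\ge f_j(v')-\beta$. These all lie in $Z_j(v)$. At least $D/2$ of them are $D/2$ or more steps after $v'$, and the item sees those.

A point $z$ is obtained in this way from at most $80LA/D$ items. This is because $z$ and the index determine $\pi'$, and $\pi'$ determines $v'$ by simplicity. So the number of distinct points is at least
$$\frac{Ld}{2Q}\cdot\frac D2\cdot\frac{D}{80LA}=\frac{dD^2}{320QA}\ge LD^2 .$$

*Some early cone is small.* Some chain $\pi$ is the last entry of at least $2Ld/Q$ early crossings. Apply the claim to $\pi$, taking these crossings as items, each with the index $j$ of its first chain. Use $h=\beta$ and, by (4), $q=2DQ$.

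At most $4DQ^2LA\le Ld/Q$ items are discarded. An item sees exactly its cone, so each vertex lies in the cones of at most $4ADQ^2$ remaining items. For any weights $\nu'$ on $V$, averaging gives an early crossing with
$$\nu'(Z_j(v))\le\frac{4ADQ^3}{Ld}\,\nu'(V)\le\frac{D}{L^2}\,\nu'(V).$$

Let $\nu'(z)$ be $\nu(z)/\nu(V)$ plus $1/(2N)$ for each point at $z$. Then $\nu'(V)\le2$. By (5), $LD^2/(2NQ)\le2D/L^2$, so $D\le4NQ/L^3$. Hence
$$\frac{\nu(Z_j(v))}{\nu(V)}\le\frac{2D}{L^2}\le\frac{8NQ}{L^5}=\frac{12800\Lambda Q\Phi}{L^4}\le\frac{Q^{62}\Phi}{g^4}.\qquad∎$$

**Proof of Theorem 1.1:** Here $F\ge1$. Take an optimal solution of (LP) and increase it slightly, so that all lengths are positive and its cost is at most $2F$. Let $H$ be the line digraph of $G_0$, with $c_e=u_e$. The first and last arcs of an $s_i$-$t_i$ path are at distance at least 1 in $H$, so every separator is a multicut. Choose a sufficiently large integer $\Phi=O(F)$, and run Algorithm I with $g=\lceil Q^{18}\sqrt\Phi\rceil$.

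Suppose that a phase $t<4\log Q$ is unsuccessful. Apply Lemma 2.2 with $G''=G'$ and $\nu=x$. The path from $v$ to $v'$ has $y_j$-length at least $\beta$ inside $Z_j(v)$, so
$$Q^{-6}\le\beta/\Lambda\le x(Z_j(v))\le Q^{62}\Phi^2/g^4\le Q^{-10},$$
a contradiction. So every phase is successful, and the total cost is $O(g\Phi\log Q)=\Phi^{3/2}2^{O(\sqrt{\log\Phi})}$. ∎

## 3 The Approximation Algorithm

For Theorem 1.2 we use a smaller $g$, and add to each phase a step that destroys the paths found by Lemma 2.2. We may assume that $n$ is large. Put
$$g=\lceil n^{0.3239}\rceil,\qquad\Phi=\lceil16n/g\rceil .$$

We first construct $H$. Solve (LP) and cut all arcs with $x_e\ge1/g$, at cost at most $gF$. Replace each remaining length by 0 if it is at most $1/(2n)$. Otherwise, double it and round up to a power of two. Every remaining $s_i$-$t_i$ path still has length at least 1, and $\sum_eu_ex_e\le4F$.

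A vertex of $H$ is a nonempty group consisting of all arcs with a given tail and a given positive length, and it inherits that length. There is an arc from one group to another if the head of some arc in the first reaches the tail of the second at length 0. Thus $|V|=O(n\log n)$. The lengths at each tail form part of a geometric series, so $\sum_vx_v\le8n/g$. A group of total capacity $u$ gets cost $1+u\Phi/(8F)$, which gives $\sum_vc_vx_v\le\Phi$.

The positive arcs of an $s_i$-$t_i$ path define a walk in $H$. Any path of $H$ between the ends of this walk yields an $s_i$-$t_i$ walk of the same length, so the ends are at distance at least 1. Hence a separator of cost $C$ completes the multicut, and adds capacity at most $8FC/\Phi$.

The new step uses directed low-diameter decompositions, introduced in [2]. We need the following result of Bringmann et al. [5, Theorem 2.8]. Given a digraph on $s$ vertices with positive integer arc lengths, and a bound $\Delta\ge1$, one can remove a random set of arcs in expected polynomial time so that:

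- any two vertices in the same remaining strong component were originally within distance $\Delta$ of each other, in both directions;
- an arc of length $l$ is removed with probability $O(l\log s\log\log s/\Delta)$.

We apply this to a vertex set $S$ of $G'$. Split each $v\in S$ into two halves joined by an arc of length $x_v$, give each original arc $uv$ length $x_v/|S|$, and scale to integers. Delete $v$ if $x_v>\Delta$ or if an arc entering one of its halves is removed. We call this *decomposing $S$ at scale $\Delta$*. It deletes $v$ with probability $O(x_v\log^2n/\Delta)$. If $u$ and $v$ lie in one remaining strong component, possibly with $u=v$, then $G'$ has a $u$-$v$ path of length at most $\Delta$.

Put $\kappa=3^{-6}$. Define a random variable $\tau\ge1$ as follows. With probability $1-5\kappa/4$ it equals 1. Otherwise it equals $1/(\kappa U)$, where $U$ is uniform on $(0,1]$. Then
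$$\mathbb E\,\tau^{1/6}=1+\frac{5\kappa}{4}\Big(3\cdot\frac65-1\Big)=1+\frac{13}{2916}<2^{0.00644}.\tag{6}$$

**Procedure ERODE$(S,h)$:** Draw a fresh $\tau$ and put $h'=\tau^{1/6}h$. Decompose $S$ at scale $\Delta=1/(10h')$, and stop if nothing remains. Otherwise, order the remaining strong components topologically. Choose a component $S_0$ such that the vertex sets $S_1$ before it and $S_2$ after it each have size at most $|S|/2$. Run ERODE$(S_1,h')$ and ERODE$(S_2,h')$ independently.

Rounding $\tau^{1/6}$ up to a fine grid preserves (6) and only improves the bounds below, so finite precision suffices.

**Algorithm II:** Run Algorithm I on $H$, but end each phase by applying ERODE to the whole of $G'$ with $h=\lceil gn^{-0.0065}\rceil$. Let $G''$ be what remains. Undo and repeat this call until the phase is successful and the call costs at most $C_0g\Phi$, where $C_0$ is a large constant.

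**THEOREM 3.1.** *Algorithm II runs in expected polynomial time and finds a separator of cost $O(g\Phi\log Q)$.*

A path through $S$ visits $S_1$ before $S_2$. It can therefore recover once from being stopped, by moving on to $S_2$. The first lemma bounds the value of this second chance.

**LEMMA 3.2.** *Let $\xi,\zeta$ be positive step functions on $[0,R]$. A process starts in state 1, moves to state 2 at rate $\xi^{-5}$, and dies from state 2 at rate $\zeta^{-5}$. The probability that it is alive at time $R$ is at most*
$$\exp\Big(0.00123-\int_0^R(\xi+\zeta)^{-5}\Big).$$

*Proof.* Let $P$ be the probability of being alive at a given time, and let $y<1$ be the conditional probability of state 2. Then $y(0)=0$, and
$$(-\ln P)'=y\zeta^{-5},\qquad y'=(1-y)(\xi^{-5}-y\zeta^{-5}).$$
The function $Y(a)=(1-a)^5/(1+a+\dots+a^5)$ decreases from 1 to 0 on $[0,1]$, and satisfies $(1-a^6)Y(a)=(1-a)^6$. Let $a(y)$ be its inverse, and put $\varphi(y)=\int_0^ya(z)^6\,dz/(1-z)$. With $a=a(y)$, Hölder's inequality gives
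$$(\varphi(y)-\ln P)'=\frac{a^6}{\xi^5}+\frac{(1-a^6)y}{\zeta^5}=\frac{a^6}{\xi^5}+\frac{(1-a)^6}{\zeta^5}\ge(\xi+\zeta)^{-5}.$$

It remains to bound $\varphi(1)$. With $q=a(1-a)\le1/4$, we have
$$1-a^6-(1-a)^6=q(6-9q+2q^2)\ge31q/8 .$$
Exchanging the order of integration and using $-\ln(1-Y)\le Y/(1-Y)$,
$$\varphi(1)=-\int_0^16a^5\ln(1-Y(a))\,da\le\int_0^1\frac{6a^5(1-a)^6\,da}{1-a^6-(1-a)^6}\le\frac{48}{31}\int_0^1a^4(1-a)^5\,da .$$
The last integral is $1/1260$, so $\varphi(1)<0.00123$. ∎

Fix a vertex set $Z$, and a function $f$ with $f(v)\le f(u)+x_v$ for every arc $uv$ of $G'$. A vertex $v$ *covers* the levels in $[f(v)-x_v,f(v))$. Let $w_S(r)$ be the sum of $1/x_v$ over the vertices of $S\cap Z$ that cover $r$. Note that $\int w_S\le|Z|$.

For $r<r'$, say that $S$ *spans* $[r,r']$ if some undeleted path inside $S\cap Z$ starts at a vertex $v$ with $f(v)-x_v\le r$ and ends at a vertex $v'$ with $f(v')\ge r'$. Such a path covers every level in $[r,r')$.

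**LEMMA 3.3.** *After ERODE$(S,h)$, the set $S$ spans $[r,r']$ with probability at most $e^{-\rho}$, where*
$$\rho=h^6\int_r^{r'}w_S^{-5}\ \ge\ \frac{h^6(r'-r)^6}{|Z|^5}.$$

*Proof.* The displayed inequality is Jensen's. We prove the probability bound by induction on $|S|$. If $w_S$ vanishes somewhere on $[r,r')$, as it does for empty $S$, then the probability is 0. So assume that $\rho$ is finite.

Condition on $\tau$ and on the decomposition. We first show that the conditional probability is at most
$$\exp(-(\tau\rho-\kappa)^+).\tag{7}$$
We may assume that $\tau\rho>\kappa$, and that every level in $[r,r')$ is covered by a vertex of $S\cap Z$ left by the decomposition. These vertices have length at most $\Delta$, so $w_S\ge1/\Delta$ on $[r,r')$.

Assign to the level $z$ the *time* $h'^6\int_r^zw_S^{-5}$. Time runs from 0 to $\tau\rho$. An interval of levels of length $\Delta$ lasts at most $\delta=(h'\Delta)^6=10^{-6}$. Let $\xi(s)\in[0,1]$ be the value of $w_{S_1}/w_S$ at time $s$, so that $w_{S_2}/w_S\le1-\xi(s)$. Put $R=\tau\rho-\delta$ and $\zeta(s)=1-\xi(s+\delta)$.

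Let $X\in[0,\tau\rho]$ be the latest time up to which $S_1$ spans from $r$, with $X=0$ if there is none. By induction,
$$\Pr[X\ge s]\le\exp\Big(-\int_0^s\xi^{-5}\Big).$$

A spanning path of $S$ visits $S_1,S_0,S_2$ in that order, possibly omitting some of them. If it enters $S_0$ at $v$, then all its vertices in $S_0$ have $f\le f(v)-x_v+\Delta$. Hence either $X\ge R$, or $S_2$ spans the levels between times $X+\delta$ and $\tau\rho$. Given $X=s<R$, induction and independence bound the probability of the latter event by $\exp(-\int_s^R\zeta^{-5})$. This bound is nondecreasing in $s$.

So the probability that $S$ spans is at most the survival probability in Lemma 3.2, applied to $\xi+\varepsilon$ and $\zeta+\varepsilon$ for any $\varepsilon>0$. Since $z^{-5}\ge1-5(z-1)$ and $\int_0^R(\xi(s)-\xi(s+\delta))\,ds\le\delta$,
$$\int_0^R(\xi+\zeta+2\varepsilon)^{-5}\ge\tau\rho-6\delta-10\varepsilon R .$$
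Let $\varepsilon\to0$. As $0.00123+6\delta<\kappa$, this proves (7).

We now average over $\tau$. Its rare large values compensate for the loss of $\kappa$. Put $B(\rho)=\mathbb E\exp(-(\tau\rho-\kappa)^+)$. If $E$ is an independent exponential variable of mean 1, then $B(\rho)=\Pr[E+\kappa\ge\tau\rho]$. Using $e^{-1/z}\le z/e$,
$$\Pr[U(E+\kappa)\ge1]=\int_0^1e^{\kappa-1/z}\,dz\le\frac{e^\kappa}{2e}<\frac15 .$$
Since $U$ is uniform, for $\rho\le\kappa$ we get
$$1-B(\rho)=\frac{5\kappa}4\Pr\Big[U(E+\kappa)<\frac\rho\kappa\Big]\ge\frac{5\kappa}4\cdot\frac\rho\kappa\cdot\Pr[U(E+\kappa)<1]\ge\rho .$$
So $B(\rho)\le e^{-\rho}$ in this range. For $\rho>\kappa$, the fact that $\tau\ge1$ gives $B(\rho)\le e^{-(\rho-\kappa)}B(\kappa)\le e^{-\rho}$. ∎

**Proof of Theorem 3.1:** Consider a phase $t<4\log Q$, with $G'$ fixed. It suffices to show that each call to ERODE is accepted with probability at least $1/2$.

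A vertex takes part in at most $1+\log|V|$ nested calls, and each multiplies $h$ by a fresh copy of $\tau^{1/6}$. By (6), the vertex $v$ is deleted with probability
$$O\big(hx_v|V|^{0.00644}\log^3n\big)=O(gx_v).$$
So for large $C_0$, the cost exceeds $C_0g\Phi$ with probability at most $1/4$.

Put $m=Q^{62}\Phi|V|/g^4\le n^{2+o(1)}/g^5$. Fix $j$ and $v$ with $|Z_j(v)|\le m$. The cone is defined in $G'$, so it does not depend on the call to ERODE.

Suppose that $G''$ has a path from $v$ to a vertex with $f_j\ge f_j(v)+2\beta$. The part of this path after its last vertex with $f_j<f_j(v)+\beta$ lies in $Z_j(v)$. For $Z=Z_j(v)$ and $f=f_j/\Lambda$, this part spans the interval
$$\big[(f_j(v)+\beta)/\Lambda,\ (f_j(v)+2\beta)/\Lambda\big].$$
By Lemma 3.3, this happens with probability at most $e^{-\rho}$, where
$$\rho\ge\frac{(h\beta/\Lambda)^6}{m^5}\ge\frac{g^{31}}{n^{10.039+o(1)}}\ge n^{0.0019-o(1)}.$$

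There are at most $|V|^3$ choices of $j$ and $v$. So with probability $1-o(1)$, no cone with at most $m$ vertices has such a path. In that event Lemma 2.2, applied with $\nu\equiv1$, shows that the phase is successful.

Hence there are at most $4\log Q$ phases, each of cost $O(g\Phi)$. The stopping argument of Lemma 2.1 is unaffected by the extra deletions, so the output is a separator. ∎

**Proof of Theorem 1.2:** The arcs cut at the start have capacity at most $gF$. The separator of Theorem 3.1 adds capacity $O(gF\log Q)$. The total is $O(n^{0.3239}\sqrt{\log n})\cdot F=O(n^{0.324})\cdot F$. ∎
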